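# Shared Noise Instead of Shared Names: The Minimax Regret of Ad Hoc Teams in Gaussian Multi-Armed Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cooperative bandit algorithms normally assume that teammates use the same names for the arms. We remove this convention from the model of Chakraborty, Chua, Das and Juba, in which an agent gives up a pull to broadcast its last reward. Each of $m$ agents labels the $n$ arms by a private unknown permutation, and listeners can tell senders apart. Rewards are Gaussian with unit variance and means in $[1,2]$, and two agents on the same arm in the same epoch receive rewards with correlation $\rho\in[0,1]$. For all $m$, $\rho$ and horizons $T\ge n\ge2$, we show that the minimax regret per agent is, up to polylogarithmic factors,

$$\min\left\{\sqrt{nT},\ \ \sqrt{\left(\rho+\frac nm\right)T}+\frac n{\sqrt\rho}+\frac n{m\rho^2}\right\}.$$

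The term $\sqrt{(\rho+n/m)T}$ is the rate of a central controller. With independent rewards, cooperation therefore does not improve the worst-case rate. With identical rewards, the team matches the controller up to logarithms and an additive $n$. One protocol attains the bound without knowing $\rho$. The lower bound rests on a new communication inequality for many parties who sample adaptively, which we prove by optimal transport.

**Keywords:** ad hoc teamwork, label-free coordination, multi-armed bandits, communication complexity

## 1 Introduction

Robots from different makers may meet at a site with different maps, and software agents may reach the same resources through different catalogues. Ad hoc teamwork [20] asks how much such agents can achieve together without prior coordination. One of their first difficulties is reference: a report that option 3 paid well is of little use to a listener who numbers the options differently.

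Chakraborty et al. [7] proposed a multi-armed bandit (MAB) model of ad hoc teamwork with two distinctive features. Broadcasting an observation takes the place of a pull, and all agents who pull an arm in the same epoch receive the same reward. They analyzed a central controller and gave experimental evidence that a decentralized team approaches it. Their agents, however, share the indices of the arms.

In that model, a second pull of an arm in the same epoch teaches the team nothing about the means. Our starting point is that it can teach the team about names, because two agents whose rewards fluctuate together are on the same arm. We ask whether shared noise can replace a naming convention, and what this costs when every comparison of rewards requires broadcasts.

We answer this question, up to logarithmic factors, for Gaussian rewards with any correlation $\rho\in[0,1]$ between agents on the same arm (Theorem 2). We assume that the agents may run a common program and can tell senders apart. The price of having no common names is additive and has two parts. The term $n/\sqrt\rho$ pays for the time an agent needs to recognize an arm. The term $n/(m\rho^2)$ is its share of the broadcasts needed to point one out.

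Ignoring logarithms, the formula has three notable consequences.

- With the common rewards of [7], where $\rho=1$ and $m>n$, the regret per agent is $\sqrt T+n$. The team matches the central controller once $T\ge n^2$.
- With independent rewards, the regret is $\sqrt{nT}$ for every team size. This is the regret of an agent working alone.
- Correlation only worsens the centralized rate, but an ad hoc team needs some of it. For $m\ge T\ge n^2$, the most favorable correlation is $\rho\approx n/\sqrt T$, which gives regret $n^{1/2}T^{1/4}$.

The main difficulty is to show that the broadcasts cannot be avoided. Agents may interact freely, report selectively, and choose arms using private observations. Theorem 3 limits what any such protocol can reveal about one agent's labels when the correlation is weak.

### 1.1 Related Work

Barrett et al. [4] studied communication with unknown teammates in a two-armed bandit. For independent rewards and common arm indices, Wang et al. [24] attain near-centralized regret with communication independent of the horizon. Recent work obtains individual guarantees on networks [2] and near-optimal bounds for distributed adversarial bandits [18]. These algorithms identify arms by index in their messages. Lemma 2 below shows that, for independent rewards, the worst-case gain from cooperation disappears without common indices.

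Hu et al. [14] and Treutlein et al. [22] formalize coordination with strangers by letting agents share an algorithm but no labels. We adopt that view, in a setting where the rewards must also be learned. Recovering a permutation from correlated Gaussian data is the database alignment problem [9], where the data are given to one observer. Here the data must be collected adaptively and paid for.

The closest predecessor of Theorem 3 is the result of Hadar et al. [13] that two parties with aligned samples need $\Omega(\rho^{-2})$ bits to detect correlation $\rho$; see also the Gap-Hamming bound of [6]. That result does not give the bound we need. Merging an agent's teammates into one party increases the correlation, and aligned samples remove the search over $n$ labels. Dagan and Shamir [8] treat a correlation at an unknown location, but each of their machines sees both correlated coordinates of its samples.

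We borrow several standard ideas: phased elimination [10], sending bits through otherwise uninformative actions [5], stopped changes of measure under permutations [19], sequential couplings [16, 21], and bounding Fisher information by mutual information [3].

## 2 Formal Problem Description

There are $n\ge2$ arms with unknown means $\mu_i\in[1,2]$, a team of $m\ge1$ agents, and $T\ge n$ epochs. If agent $j$ pulls arm $i$ in epoch $t$, it receives

$$r_{j,t}=\mu_i+\sqrt\rho\,Z_{i,t}+\sqrt{1-\rho}\,W_{j,t},$$

where all $Z_{i,t}$ and $W_{j,t}$ are independent standard Gaussians. The case $\rho=1$ is the reward model of [7].

Agent $j$ accesses the arms through private *labels*. Pulling label $a$ pulls arm $\pi_j(a)$, where the permutations $\pi_j$ are unknown to everyone.

In each epoch, an agent either pulls a label or broadcasts the label and reward of a pull made in the preceding epoch. A broadcasting agent earns nothing, and its message is available to all from the next epoch. Pulls are otherwise unobserved. We assume that a listener can tell which messages come from the same sender.

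The *gap* of arm $i$ is $\mu^*-\mu_i$, where $\mu^*=\max_i\mu_i$. A pull costs its gap and a broadcast costs $\mu^*$. The *regret* is the expected total cost divided by $m$. We write $R_{\rm adhoc}$ for the infimum, over team strategies, of the largest regret over all means and permutations.

Agents know $n$, $m$ and $T$. Our lower bounds also allow them to know $\rho$, run different programs and share randomness. Our protocol uses none of these allowances.

Throughout, $c$ and $C$ are small and large absolute constants that may change between uses. We put

$$L=\ln(nmT),\qquad V=\rho+\frac nm,\qquad G(x)=\frac n{\sqrt x}+\frac n{mx^2},\qquad G(0)=\infty .$$

We call an event *likely* if it fails with conditional probability at most $(nmT)^{-10}$. Each upper bound uses $O((nmT)^3)$ likely events. Failures therefore add $O(1)$ to the regret, and we argue as if none occurs. All procedures are cut off at epoch $T$.

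## 3 Ideal Centralized Benchmark

A central controller knows the permutations, assigns all pulls and sees all rewards for free. Let $R_{\rm central}$ be its minimax regret. It can simulate any team, so $R_{\rm central}\le R_{\rm adhoc}$. The following benchmark uses standard arguments [1, 10].

**Theorem 1.** $c\sqrt{VT}\le R_{\rm central}\le C(1+\sqrt{VTL})$.

*Proof.* For the upper bound, spread the agents evenly over the surviving arms, rotating if $m<n$. In $O(1+VL/\varepsilon^2)$ epochs, it is likely that all these means are estimated to within $\varepsilon$. Delete the arms whose estimates are more than $2\varepsilon$ below the best, halve $\varepsilon$, and repeat. The arms pulled at accuracy $\varepsilon$ have gap $O(\varepsilon)$. Summing $\varepsilon\min\{T,1+VL/\varepsilon^2\}$ over $\varepsilon=\frac12,\frac14,\dots$ gives the bound.

For the lower bound, compare the instance with all means $1$ to the instance in which arm $i$ is raised by $\Delta=\frac14\sqrt{\max\{\rho,n/m\}/T}$. An epoch with $k\ge1$ agents on arm $i$ contributes KL divergence

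$$\frac{\Delta^2k}{2(1+(k-1)\rho)}\le\frac{\Delta^2}2\min\{k,1/\rho\}.$$

Averaged over $i$, the total divergence is at most $1/32$. By Pinsker's inequality, the raised arm receives on average a fraction at most $1/n+1/8\le5/8$ of the pulls. The regret is thus at least $3\Delta T/8$ on some instance. $\square$

## 4 Decentralized MAB Without Common Arm Names

**Theorem 2.** *In the model of Section 2, for all $T\ge n\ge2$, $m\ge1$ and $\rho\in[0,1]$,*

$$cL^{-3}F\le R_{\rm adhoc}\le CL^3F,\qquad\text{where}\quad F=\min\left\{\sqrt{nT},\ \sqrt{VT}+G(\rho)\right\}.$$

*The upper bound is attained when every agent runs the same program, which uses only private randomness and does not know $\rho$.*

We prove the upper bound here and the lower bound in Section 5. Each agent first discards the clearly bad arms on its own, so that comparing rewards becomes cheap. The team then measures $\rho$ and forms crews, each evaluating one arm. Only the $O(L)$ successive leading arms are ever translated into everyone's labels.

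**Sending bits.** An agent sends a bit in two scheduled epochs. It pulls, and then broadcasts for 1 or pulls again for 0. All agents can do this simultaneously, at cost $O(1)$ per bit. Real numbers are rounded to $O(L)$ bits, which suffices for every accuracy used below. At the start, each agent announces a random integer of $O(L)$ bits. These are likely distinct, and their ranks number the agents.

**Shortlists.** Each agent keeps a shortlist, initially containing all its labels. At level $\varepsilon=\frac12,\frac14,\dots$, it estimates each shortlisted mean to within $\varepsilon$ using $O(L/\varepsilon^2)$ pulls. It then deletes the labels whose estimates are more than $4\varepsilon$ below the best.

After level $\varepsilon$, each shortlist contains every arm of gap at most $2\varepsilon$, and only arms of gap at most $6\varepsilon$. The arm with an agent's best estimate has gap at most $2\varepsilon$, so it is on every shortlist. Reaching this level costs $O(nL/\varepsilon)$.

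Continuing until epoch $T$ is called *going solo*, and costs $O(L\sqrt{nT})$. This settles the case $m=1$, so assume $m\ge2$. An agent with no other instruction pulls a shortlisted label.

**Signals.** A *block* consists of four epochs in which an agent stays with one label. Its *signal* $g_j$ is the difference between its first and third rewards, divided by $\sqrt2$. A *speaker* publishes its signal by broadcasting in the second and fourth epochs.

Signals are standard Gaussians. Two of them have covariance $\rho$ if the agents are on the same arm, and $0$ otherwise. For a set $S$ of agents, put $g_S=\sum_{j\in S}g_j$.

**Lemma 1.** *Let $0<\gamma\le1$, $\rho\le2\gamma$ and $1\le k\le1/\gamma$. Suppose that the agents keep their labels for $d(k)=\lceil CL/(\gamma^2k)\rceil$ blocks. The following events are likely.*

*(a) For fixed $j\notin S$ with $|S|\le k$, the average of $g_jg_S$ is within $\gamma k/100$ of $\rho\kappa$, where $\kappa$ counts the members of $S$ on the arm of $j$.*

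*(b) For all $S$ of size $k$ simultaneously, the average of $g_S^2-k$ is within $\gamma k^2/200$ of $\rho\sum_ik_i(k_i-1)$, where $k_i$ counts the members of $S$ on arm $i$.*

*Proof.* The stated values are the expectations, and $\operatorname{Var}g_S\le k+\rho k^2\le3k$. The two summands thus have sub-exponential norms $O(\sqrt k)$ and $O(k)$. Since $\gamma k\le1$, Bernstein's inequality [23] gives failure probabilities $2e^{-c\,d(k)\gamma^2k}$ and $2e^{-c\,d(k)\gamma^2k^2}$. The second permits a union bound over the at most $m^k\le e^{Lk}$ sets. $\square$

**Measuring the correlation.** The team tries $\gamma=1,\frac12,\frac14,\dots$ in turn, maintaining the invariant $\rho\le2\gamma$. If $G(\gamma)>\sqrt{nT}$, everyone goes solo. Otherwise, write $G=G(\gamma)$ and $\tau=n/\gamma+n/(m\gamma^2)$.

Let $\varepsilon$ be the largest power of two not exceeding $n/(LG)$. The agents refine their shortlists to level $\varepsilon$, at cost $O(L^2G)$. Since $n\tau\le G^2$, we have

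$$\varepsilon\tau\le G/L,\qquad \varepsilon^2\le\gamma. \tag{1}$$

In particular, $\tau$ epochs of shortlisted pulls cost $O(G/L)$.

Put $N=\lceil CnL\rceil$, $h=\lceil N/m\rceil$ and $k=\min\{\lfloor1/\gamma\rfloor,\lfloor m/N\rfloor\}$. If $k<16$, reset $k=1$. In that case $\gamma>1/16$ or $m<16N$, while $k\ge16$ implies $h=1$. Either way,

$$h/k=O(\gamma+N/m). \tag{2}$$

*Case $k\ge16$.* The first $kN$ agents are *seated*: each chooses a uniformly random shortlisted label and speaks for $d(k)$ blocks. By a Chernoff bound, it is likely that at least $k$ of them are on a fixed optimal arm. The *score* of a set $S$ of $k$ seated agents is the average of $(g_S^2-k)/(k(k-1))$. Let $\hat\rho$ be the largest score.

*Case $k=1$.* The following is repeated $2h$ times. Agent 1 speaks for $d(1)$ blocks on the label with its best estimate. Every other agent $j$ chooses a uniformly random shortlisted label and computes the average of $g_jg_1$. There are $2h(m-1)\ge N$ such trials, so it is likely that one uses the arm of agent 1. Each agent then announces its largest result, and $\hat\rho$ is the largest of these.

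In both cases Lemma 1 gives $|\hat\rho-\rho|\le\gamma/50$. If $\hat\rho<\gamma/2$, the team halves $\gamma$, which preserves the invariant. Otherwise it *accepts* $\gamma$, and then

$$0.48\gamma\le\rho\le2\gamma. \tag{3}$$

By (2), the blocks of one measurement take $O(h\,d(k))=O(L^2\tau)$ epochs and use $O(NL/\gamma^2)$ broadcasts in total. Trying $\gamma$ therefore costs $O(L^2G(\gamma))$ per agent. These bounds grow geometrically, so the last one dominates their sum.

If the team goes solo, then $G(\rho)\ge G(\gamma)/4>\sqrt{nT}/4$. The total cost is then $O(L^2\sqrt{nT})=O(L^2F)$. From now on, suppose that $\gamma$ has been accepted.

**Forming crews.** A *crew* is a set of $k$ agents, each holding a label for the same arm. We need a crew on an optimal arm.

If $k=1$, every agent draws $h$ shortlisted labels independently and is a one-member crew for each. Since $mh\ge N$, it is likely that an optimal arm is drawn.

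If $k\ge16$, we keep the last seating and say that a set *passes* if its score is at least $\hat\rho-\gamma/25$. By Lemma 1(b), every set lying on one arm passes. Conversely, by (3), a passing set satisfies

$$\frac{\max_ik_i-1}{k-1}\ge\frac{\sum_ik_i(k_i-1)}{k(k-1)}\ge1-\frac{0.07\gamma}{\rho}\ge\frac34 .$$

So at least $3k/4$ of its members share an arm.

The seated agents now speak for another $d(k)$ blocks. For a passing set $S$ and a seated agent $j$, apply Lemma 1(a) to $j$ and $S\setminus\{j\}$. If $j$ is on the majority arm of $S$, then $\kappa\ge11k/16$. Otherwise $\kappa\le k/4$. The threshold $\hat\rho k/2$ separates the two cases, so everyone can identify exactly the seated agents on that arm.

Repeatedly take the first passing set among the remaining seated agents, and remove all agents on its majority arm. If at least $k$ agents are removed, the first $k$ form a crew. The process continues until no passing set remains, so the optimal arm obtains a crew.

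If all tests are correct, the sequence of sets examined is determined by the seating and the earlier scores. Lemma 1(a) is therefore needed only for at most $nm$ tests, fixed before the new blocks. The cost of this step is again $O(L^2G)$.

**Recruitment.** Suppose that a crew's arm is on every shortlist. The following procedure lets every agent find its own label for that arm. Initially only the crew is *informed*. Every other agent orders its $n$ labels uniformly at random.

In step $\ell=1,\dots,n$, let $q_\ell$ be the smaller of $\lfloor1/\gamma\rfloor$ and the number of informed agents. The first $q_\ell$ informed agents speak on the arm for $d(q_\ell)$ blocks. Each uninformed agent whose $\ell$th label is shortlisted tests that label by Lemma 1(a), with threshold $\hat\rho q_\ell/2$. Here $\kappa$ is $0$ or $q_\ell$, so the test is correct. Everyone then announces by one bit whether it is informed. After $n$ steps, all agents are informed.

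We claim that

$$1/q_\ell=O\big(\gamma+N/(\ell m)\big).$$

For $\ell=1$, this follows from (2). For $\ell\ge2$ with $(\ell-1)m<N$, it follows from $q_\ell\ge1$. Otherwise, the number of informed agents stochastically dominates a binomial variable with parameters $m$ and $(\ell-1)/n$. It is then likely to be at least $(\ell-1)m/(2n)$, which proves the claim.

Recruitment thus lasts $O(\sum_\ell d(q_\ell))=O(L^3\tau)$ epochs. It uses $O(nL/\gamma^2)$ broadcasts in total for signals, and $n$ bits per agent. By (1), it costs $O(L^2G)$ per agent.

**Exploration and exploitation.** In phase $s=0,1,\dots$, put $\varepsilon_s=2^{-s}\varepsilon$. The phase has three steps.

1. Every surviving crew pulls its arm for $\lceil CL/(k\varepsilon_s^2)\rceil$ epochs, with each agent serving its crews in turn in $h$ slots. Idle agents pull the previous phase's champion, or a shortlisted label if $s=0$.
2. Crew members announce their average rewards. The arm of the crew with the largest overall average is the *champion*. Crews more than $2\varepsilon_s$ below it are dropped.
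3. The champion's crew recruits the team.

A crew's average reward in one epoch has variance at most $\rho+1/k\le3/k$, so all estimates are likely to be within $\varepsilon_s$. An optimal crew therefore survives, and all survivors have gap at most $4\varepsilon_s$. The champion has gap at most $2\varepsilon_s\le2\varepsilon$. Hence it is on every shortlist, as recruitment requires.

By (1), $k\varepsilon^2\le1$, so phase $s$ lasts at least $4^s$ epochs. There are thus $O(L)$ phases. Steps 2 and 3 cost $O(hL+L^2G)=O(L^2G)$ per phase. By (2) and (3), step 1 lasts $O(VL^2/\varepsilon_s^2)$ epochs, and every arm pulled in it has gap at most $8\varepsilon_s$. The regret is therefore

$$O\Big(L^3G+\sum_s\varepsilon_s\min\{T,VL^2/\varepsilon_s^2\}\Big)=O\big(L^3G+L\sqrt{VT}\big).$$

Finally, $G\le\min\{\sqrt{nT},4G(\rho)\}$ and $V\le2n$. This proves the upper bound in Theorem 2. $\square$

## 5 Matching Lower Bounds

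In this section $\mu_1=1+\Delta$, all other means are $1$, and the permutations are independent and uniform. We bound the regret averaged over the permutations.

**The cost of recognizing an arm.** The first bound does not use the price of a broadcast.

**Lemma 2.** *Even with free and unlimited communication, every team has worst-case regret at least $c\min\{\sqrt{nT},\,n/\sqrt\rho\}$.*

*Proof.* Set

$$\Delta=\max\{\sqrt\rho,\sqrt{n/T}\},\qquad q=\lceil1/(200\Delta^2)\rceil,\qquad T_0=\max\{1,\lfloor nq/16\rfloor\}\le T.$$

Fix an agent $j$ and an epoch $t\le T_0$. We show that $j$ pulls arm 1 in epoch $t$ with probability at most $3/4$. This is clear for $t=1$, so assume $T_0\le nq/16$.

Let $a=\pi_j^{-1}(1)$, let $b$ be an independent uniform label, and obtain $\pi'_j$ from $\pi_j$ by exchanging its values at $a$ and $b$. Then $(\pi_j',a)$ has the same law as $(\pi_j,b)$.

Stop the process at epoch $t$, or earlier if $j$ selects one of the labels $a,b$ for the $q$th time. The rewards of the stopping epoch are not observed. Let $E$ be the event that $j$ selects $a$ in that epoch.

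Compare the stopped processes under $\pi_j$ and $\pi'_j$, including in the history the variables $Z_{i,s}$ of completed epochs. If $q=1$, their laws agree. Otherwise $\rho\le\Delta^2<1/200$, and at most $2(q-1)$ rewards have different conditional laws. Each contributes expected divergence at most $(\Delta^2+2\rho)/(2(1-\rho))$. The total is less than $1/32$, so the probabilities of $E$ differ by at most $1/8$.

Under $\pi_j'$, the label $a$ is uniform and independent of the unstopped execution. So $E$ has probability at most $1/n+T_0/(nq)\le9/16$. Under $\pi_j$, pulling $a$ in epoch $t$ implies either $E$ or that $b$ has been pulled $q$ times. The latter has probability at most $1/16$. The total is at most $9/16+1/8+1/16=3/4$.

Every agent therefore has regret at least $\Delta T_0/4\ge cn/\Delta$. $\square$

**The cost of pointing out an arm.** Consider a more permissive model in which every agent pulls in every epoch and may also post a message from a finite set. Pulls and messages are deterministic functions of the agent's earlier rewards and all earlier messages.

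Fix the permutations of agents $1,\dots,m-1$. Call agent $m$ the *newcomer*, and write $\pi$ for its permutation. Let $P^\pi$ be the law of the transcript $\Pi$. Let $Q$ be its law when the newcomer's rewards are replaced by independent $\mathcal N(1,1)$ variables. Note that $Q$ does not depend on $\pi$.

**Theorem 3.** *Let $0<\rho\le c/L^2$ and $0\le\Delta\le1$. Let $H$ and $H_0$ be the entropies, under $Q$, of the whole transcript and of the newcomer's messages. Then, for uniform $\pi$,*

$$\mathbb E_\pi\,{\rm KL}(Q\,\|\,P^\pi)\le \frac Cn\left(\rho^2H+m\rho^2H_0+\Delta^2T\right)+\frac1{100}.$$

We sketch the argument here and give the complete proof in the appendix. Under $Q$, the data of the newcomer and of its teammates are independent given $\Pi$. We generate each side by transporting Gaussian noise to its conditional law, and then correlate the two noise sources. This leaves the law of $\Pi$ unchanged and brings the data close to their true law. The first-order errors cancel. The teammates' displacements are orthogonal, which gives the coefficient $\rho^2$. Hypercontractivity then lets us average over $\pi$ and gain the factor $1/n$.

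**Lemma 3.** *If $0<\rho\le c/L^2$, then $R_{\rm adhoc}\ge c\min\{\sqrt{nT},\,n/(m\rho^2L)\}$.*

*Proof.* Put $\Delta=c_1\sqrt{n/T}$ and $B=c_1n/(m\rho^2L)$ for a small constant $c_1$. If $B<1$, Lemma 2 suffices.

Otherwise, suppose that a team has regret at most $\min\{\Delta T,B\}/100$. Some agent, which we take as the newcomer, has at most this expected cost. Let $t^*$ be a uniform epoch. By Markov's inequality, with probability at least $0.97$ all of the following hold:

- the newcomer pulls arm 1 in epoch $t^*$;
- it broadcasts at most $B$ times;
- the team broadcasts at most $mB$ times.

We make the messages finite. Replace each reward $r_{j,t}$ by $\eta(\lfloor r_{j,t}/\eta\rfloor+U_{j,t})$, clipped at $\pm100mT$. Here $\eta=1/(100mT)$, and the $U_{j,t}$ are independent, public and uniform on $[0,1]$.

Given $Z$ and the past, each reward is Gaussian with variance at least $1/2$. Averaging its density over cells of length $\eta$ changes it by at most $\eta$ in total variation. Clipping occurs with total probability below $0.01$, by Chebyshev's inequality. So the replacement changes the probability of any event by at most $0.02$.

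Next, silence the newcomer once it has made at least $B$ broadcasts, and silence everyone once the team has made at least $mB$. Let broadcasting agents also make a pull whose reward they ignore. In addition, let the newcomer post the label it pulls in epoch $t^*$.

Fix $t^*$, the $U_{j,t}$, the agents' random choices and the other permutations, so that the posted label equals $\pi^{-1}(1)$ with probability at least $0.9$. A broadcast, together with its sender and epoch, now takes one of $e^{O(L)}$ values. Hence $H=O(mBL)$ and $H_0=O(BL)$.

For small $c_1$, Theorem 3 bounds the average divergence by $0.02$. Under $Q$, the posted label is independent of $\pi$. By Pinsker's inequality, its true probability of being correct is at most $1/n+0.1\le0.6$, a contradiction. $\square$

*Proof of the lower bound in Theorem 2.* If $\rho>c/L^2$, then $n/(m\rho^2)\le CL^3n/\sqrt\rho$, and Lemma 2 covers both terms of $G(\rho)$. Lemma 2 also covers $\rho=0$. In the remaining case, use Lemmas 2 and 3 together. Thus $R_{\rm adhoc}\ge cL^{-3}\min\{\sqrt{nT},G(\rho)\}$ in all cases. Theorem 1 supplies the term $\sqrt{VT}$. $\square$

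## 6 Conclusion

We determined, up to polylogarithmic factors, the minimax regret of a team that faces Gaussian rewards, pays for its broadcasts and has no common names for the arms. Correlated rewards limit what a coordinated team can learn, but they allow an ad hoc team to establish what its messages refer to.

Several questions remain. Our search for crews takes time $m^{O(1/\rho)}$ in the worst case, and we do not know whether a polynomial-time protocol attains the same regret for small $\rho$. We have not treated indistinguishable senders or non-Gaussian rewards. Our protocol also differs from the value-of-information rule of [7], whose convergence rate we do not address.

## References

1. Auer, P., Cesa-Bianchi, N., Freund, Y., Schapire, R.E.: The nonstochastic multiarmed bandit problem. SIAM J. Comput. (2002)
2. Barnea, I., Lancewicki, T., Mansour, Y.: Individual regret in cooperative stochastic multi-armed bandits. arXiv:2411.06501
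3. Barnes, L.P., Özgür, A.: Fisher information and mutual information constraints. ISIT (2021)
4. Barrett, S., Agmon, N., Hazon, N., Kraus, S., Stone, P.: Communicating with unknown teammates. ECAI (2014)
5. Boursier, E., Perchet, V.: SIC-MMAB: Synchronisation involves communication in multiplayer multi-armed bandits. NeurIPS (2019)
6. Chakrabarti, A., Regev, O.: An optimal lower bound on the communication complexity of Gap-Hamming-Distance. SIAM J. Comput. (2012)
7. Chakraborty, M., Chua, K.Y.P., Das, S., Juba, B.: Coordinated versus decentralized exploration in multi-agent multi-armed bandits. IJCAI (2017)
8. Dagan, Y., Shamir, O.: Detecting correlations with little memory and communication. COLT (2018)
9. Dai, O.E., Cullina, D., Kiyavash, N.: Database alignment with Gaussian features. AISTATS (2019)
10. Even-Dar, E., Mannor, S., Mansour, Y.: Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. JMLR (2006)
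11. Gebelein, H.: Das statistische Problem der Korrelation als Variations- und Eigenwertproblem und sein Zusammenhang mit der Ausgleichsrechnung. ZAMM (1941)
12. Gross, L.: Logarithmic Sobolev inequalities. Amer. J. Math. (1975)
13. Hadar, U., Liu, J., Polyanskiy, Y., Shayevitz, O.: Communication complexity of estimating correlations. STOC (2019)
14. Hu, H., Lerer, A., Peysakhovich, A., Foerster, J.: "Other-play" for zero-shot coordination. ICML (2020)
15. Kushilevitz, E., Nisan, N.: Communication Complexity. Cambridge University Press (1997)
16. Marton, K.: Bounding $\bar d$-distance by informational divergence: a method to prove measure concentration. Ann. Probab. (1996)
17. Nelson, E.: The free Markoff field. J. Funct. Anal. (1973)
18. Qiu, H., Zhang, M., Cesa-Bianchi, N.: Near-optimal regret for distributed adversarial bandits: A black-box approach. COLT (2026)
19. Simchowitz, M., Jamieson, K., Recht, B.: The simulator: Understanding adaptive sampling in the moderate-confidence regime. COLT (2017)
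20. Stone, P., Kaminka, G.A., Kraus, S., Rosenschein, J.S.: Ad hoc autonomous agent teams: Collaboration without pre-coordination. AAAI (2010)
21. Talagrand, M.: Transportation cost for Gaussian and other product measures. Geom. Funct. Anal. (1996)
22. Treutlein, J., Dennis, M., Oesterheld, C., Foerster, J.: A new formalism, method and open issues for zero-shot coordination. ICML (2021)
23. Vershynin, R.: High-Dimensional Probability. Cambridge University Press (2018)
24. Wang, Y., Hu, J., Chen, X., Wang, L.: Distributed bandit learning: Near-optimal regret with efficient communication. ICLR (2020)

## Appendix: Proof of Theorem 3

We use four classical Gaussian inequalities.

- **Talagrand [21].** A law $\nu$ on $\mathbb R^d$ can be coupled with $\mathcal N(0,I)$ at expected squared distance at most $2\,{\rm KL}(\nu\|\mathcal N(0,I))$. For $d=1$, the monotone coupling achieves this.
- **Gross [12].** If $\nu$ has a smooth positive density $f$ relative to $\mathcal N(0,I)$, then $2\,{\rm KL}(\nu\|\mathcal N(0,I))\le\mathbb E_\nu|\nabla\ln f|^2$.
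- **Gebelein [11].** If $(\xi,y)$ is Gaussian with correlation in $[0,\theta]$, and $\phi(\xi),\psi(y)$ are centered, then $|\mathbb E\phi\psi|\le\theta\|\phi\|_2\|\psi\|_2$.
- **Nelson [17].** For the same pair and nonnegative $\phi(\xi),\psi(y)$, we have $\mathbb E\phi\psi\le\|\phi\|_{1+\theta}\|\psi\|_{1+\theta}$.

**Notation.** We may assume $\rho\le1/2$. Put $X_t=(Z_t,W_t)$, where $Z_t=(Z_{i,t})_{i\le n}$ and $W_t=(W_{j,t})_{j<m}$. Let $Y_t$ be the newcomer's reward minus $1$. We also write $Q$ for the law under which all these coordinates are independent standard Gaussians. The transcript is a function of $(X,Y)$.

We use the rectangle property [15]. The event $\{\Pi=\omega\}$ is the intersection of $m$ events, the $j$th of which says that agent $j$, when shown the messages of $\omega$, would post its own part of $\omega$. In particular, $X$ and $Y$ are independent given $\Pi$ under $Q$.

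Let $S_{i,t}$ be the set of teammates on arm $i$ in epoch $t$, and let $a_t$ be the newcomer's label. These are functions of $(\Pi,X_{<t})$ and $(\Pi,Y_{<t})$ respectively, and use only messages posted before $t$. With $k=|S_{i,t}|$, define

$$\Lambda_{i,t}(z,w)=\frac{\rho}{1+(k-1)\rho}\sum_{j\in S_{i,t}}\left(\sqrt\rho\,z_i+\sqrt{1-\rho}\,w_j\right),\qquad \lambda_{i,t}=\frac{\rho^2k}{1+(k-1)\rho}.$$

Applied to a standard Gaussian vector, the forms $\Lambda_{i,t}$ are independent across $i$ and have variances $\lambda_{i,t}$. Moreover,

$$\lambda_{i,t}\le\rho,\qquad \sum_i\lambda_{i,t}\le m\rho^2. \tag{4}$$

Put $\delta_i=\Delta\mathbf 1\{i=1\}$. When the arm index is omitted, as in $\Lambda_t,\lambda_t,\delta_t$, it is understood to be $\pi(a_t)$.

Extend $P^\pi$ to $(X,Y)$ as follows. Given the past, $X_t$ is standard Gaussian, and then

$$Y_t\sim\mathcal N\big(\Lambda_t(X_t)+\delta_t,\ 1-\lambda_t\big).$$

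This is the true conditional law of $Y_t$ given the teammates' current rewards. Hence all rewards, and therefore $\Pi$, have their true law. We have

$$\ln\frac{dP^\pi}{dQ}=\sum_t\left[-\frac12\ln(1-\lambda_t)+\frac{Y_t^2}2-\frac{(Y_t-\Lambda_t(X_t)-\delta_t)^2}{2(1-\lambda_t)}\right]. \tag{5}$$

**Step 1: Two transports.** Draw $\Pi$ from $Q$. We generate each side from a sequence of standard Gaussian inputs, by rules that do not depend on $\pi$.

For the newcomer, obtain $Y_t$ from an input $y_t$ by the monotone map to the law $Q(Y_t\mid\Pi,Y_{<t})$. Put $v_t=Y_t-y_t$. Talagrand's inequality and the chain rule give

$$\mathbb E\sum_tv_t^2\le2I(Y;\Pi)\le2I(Y;\Pi\mid X)\le2H_0. \tag{6}$$

The second inequality uses the independence of $X$ and $Y$. The third holds because $X$ and the newcomer's messages determine $\Pi$.

For the teammates, we turn an input $x_t=(z_t,w_t)$ and a fresh random seed into $X_t$ in three stages.

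1. Draw a temporary copy of $Z_{>t}$ from its $Q$-law given $(\Pi,X_{<t})$. Let $\mathcal C$ consist of this copy, $X_{<t}$, and the messages up to epoch $t$.
2. Use an optimal quadratic coupling to turn $z_t$ into $Z_t$, with its $Q$-law given $(\mathcal C,\Pi)$.
3. Use monotone maps to turn each $w_{j,t}$ into $W_{j,t}$, with its $Q$-law given $(\mathcal C,Z_t,\Pi)$. Discard the temporary copy.

Under $Q$ and given $\mathcal C$, the sets $S_{i,t}$ are fixed and $X_t$ is standard Gaussian. By the rectangle property,

$$Q(\Pi=\omega\mid\mathcal C,X_t)=c_\omega\prod_i\prod_{j\in S_{i,t}}f_{\omega,j}\left(\sqrt\rho\,Z_{i,t}+\sqrt{1-\rho}\,W_{j,t}\right), \tag{7}$$

where $c_\omega$ and the bounded functions $f_{\omega,j}$ may depend on $\mathcal C$. The $W_{j,t}$ are thus independent given $(\mathcal C,Z_t,\Pi)$. So the construction gives $X_t$ the law $Q(X_t\mid\Pi,X_{<t})$.

Let $e_j=W_{j,t}-w_{j,t}$, $\bar e_j=\mathbb E[W_{j,t}\mid\mathcal C,Z_t,\Pi]$ and $J_t=I(W_t;\Pi\mid Z,W_{<t})$. Given $(\mathcal C,Z_t,\Pi)$, the $e_j$ are independent with means $\bar e_j$. Hence, for $j\ne l$,

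$$\mathbb E[e_je_l\mid\mathcal C]=\mathbb E[\bar e_j\bar e_l\mid\mathcal C]=\mathbb E[W_{j,t}W_{l,t}\mid\mathcal C]=0.$$

With the inequalities of Jensen and Talagrand, this yields

$$\mathbb E\sum_i\Big(\sum_{j\in S_{i,t}}\bar e_j\Big)^2\le\mathbb E\sum_i\Big(\sum_{j\in S_{i,t}}e_j\Big)^2=\mathbb E\sum_je_j^2\le2J_t. \tag{8}$$

Let $f$ be the density of $Z_t$ given $(\mathcal C,\Pi)$, relative to the standard Gaussian. It is proportional to (7) integrated over $W_t$, so it is smooth and positive. Differentiating these Gaussian convolutions gives

$$\partial_i\ln f(Z_t)=\sqrt{\frac{\rho}{1-\rho}}\sum_{j\in S_{i,t}}\bar e_j .$$

The inequalities of Talagrand and Gross, together with (8), now give $\mathbb E|Z_t-z_t|^2\le4\rho J_t$.

In $\Lambda_{i,t}$, the coefficient of $z_i$ is at most $\sqrt\rho$, and the common coefficient of the $w_j$ is at most $\rho$. Therefore

$$\mathbb E\sum_i\Lambda_{i,t}(X_t-x_t)^2\le2\rho\cdot4\rho J_t+2\rho^2\cdot2J_t=12\rho^2J_t.$$

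Put $u_{i,t}=\Lambda_{i,t}(X_t-x_t)+\delta_i$. Since $\sum_tJ_t=I(W;\Pi\mid Z)\le H$, we obtain

$$\mathbb E\sum_{i,t}u_{i,t}^2\le24\rho^2H+2\Delta^2T. \tag{9}$$

**Step 2: Correlating the inputs.** Let $\nu_0$ be the law of this construction when all inputs are independent. Under $\nu_0$, the triple $(\Pi,X,Y)$ has law $Q$.

Define $\nu_\pi$ by running the two sides together, epoch by epoch, with

$$\xi_{i,t}=\Lambda_{i,t}(x_t),\qquad y_t=\xi_t+\sqrt{1-\lambda_t}\,\zeta_t,$$

where $\zeta_t$ is a fresh standard Gaussian. Let $\mathcal F_t$ be generated by $\Pi$ and all inputs and seeds up to epoch $t$. Given $\mathcal F_{t-1}$, each of $x_t$ and $y_t$ is still standard Gaussian. So each side, taken together with $\Pi$, has the same law under $\nu_\pi$ as under $\nu_0$.

Given the past, the divergence between the correlated and the independent input pair is $-\frac12\ln(1-\lambda_t)$. By data processing and the chain rule, the laws of $(\Pi,X,Y)$ satisfy

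$${\rm KL}(\nu_\pi\|Q)\le-\frac12\,\mathbb E_{\nu_\pi}\sum_t\ln(1-\lambda_t).$$

This is finite, so $\Pi$ is almost surely still the transcript produced by $(X,Y)$.

Write $D_\pi$ for the divergence between transcript laws in the theorem. Since $\Pi$ has law $Q$ under $\nu_\pi$, data processing and (5) give

$$D_\pi\le{\rm KL}(\nu_\pi\|P^\pi)\le\mathbb E_{\nu_\pi}\sum_t\left[\frac{(y_t-\xi_t+v_t-u_t)^2}{2(1-\lambda_t)}-\frac{(y_t+v_t)^2}2\right].$$

Condition on $\mathcal F_{t-1}$. The variable $y_t-\xi_t$ is centered, has variance $1-\lambda_t$, and is independent of $u_t$. Also, $v_t$ is a function of $y_t$ and $\mathbb E[\xi_t\mid y_t]=\lambda_ty_t$, so

$$\mathbb E[(y_t-\xi_t)v_t]=(1-\lambda_t)\,\mathbb E[y_tv_t].$$

On expanding the squares, the constant and first-order terms cancel, and we are left with

$$D_\pi\le\mathbb E_{\nu_\pi}\sum_t\frac{u_t^2+\lambda_tv_t^2-2u_tv_t}{2(1-\lambda_t)}. \tag{10}$$

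**Step 3: The cross term.** Define arrays and a pairing by

$$\mathbf u=\Big(\frac{u_{i,t}}{1-\lambda_{i,t}}\Big)_{i,t},\qquad \mathbf v=\big(v_t\mathbf 1\{a_t=a\}\big)_{a,t},\qquad \langle\mathbf u,\mathbf v\rangle_\pi=\sum_{a,t}\mathbf u_{\pi(a),t}\mathbf v_{a,t}.$$

The cross term in (10) is $-\mathbb E_{\nu_\pi}\langle\mathbf u,\mathbf v\rangle_\pi$.

Under $\nu_0$ and given $\mathcal F_{t-1}$, the two sides are independent and their inputs are centered. Therefore

$$\mathbb E_{\nu_0}\frac{u_tv_t}{1-\lambda_t}=\mathbb E_Q\frac{(\Lambda_t(X_t)+\delta_t)Y_t}{1-\lambda_t}=0.$$

The last equality holds because, under $Q$, the factor multiplying $Y_t$ is a function of $(X,Y_{<t})$. The sides are independent given $\Pi$ under $\nu_0$, so it follows that

$$\mathbb E\big\langle\mathbb E[\mathbf u\mid\Pi],\mathbb E[\mathbf v\mid\Pi]\big\rangle_\pi=0.$$

Let $d_t\mathbf u=\mathbb E[\mathbf u\mid\mathcal F_t]-\mathbb E[\mathbf u\mid\mathcal F_{t-1}]$, and define $d_t\mathbf v$ likewise. Each side's future inputs are independent of $\mathcal F_t$. So each increment is a function of $\Pi$ and that side's inputs and seeds, and this function does not depend on $\pi$. Orthogonality of martingale increments gives

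$$\mathbb E_{\nu_\pi}\langle\mathbf u,\mathbf v\rangle_\pi=\sum_t\mathbb E_{\nu_\pi}\langle d_t\mathbf u,d_t\mathbf v\rangle_\pi.$$

Set

$$\alpha_{i,t}=\mathbb E\Big[\big|\mathbb E[d_t\mathbf u\mid\mathcal F_{t-1},\xi_{i,t}]\big|^2\ \Big|\ \mathcal F_{t-1}\Big],\qquad \beta_t=\mathbb E\big[|d_t\mathbf v|^2\mid\mathcal F_{t-1}\big].$$

Given $\mathcal F_{t-1}$, the $\xi_{i,t}$ are independent across $i$, so the projections in $\alpha_{i,t}$ are orthogonal. Consequently,

$$\mathbb E\sum_{i,t}\alpha_{i,t}\le\mathbb E|\mathbf u|^2\le4\,\mathbb E\sum_{i,t}u_{i,t}^2,\qquad \mathbb E\sum_t\beta_t\le\mathbb E\sum_tv_t^2. \tag{11}$$

Under $\nu_\pi$ and given $\mathcal F_{t-1}$, the input $y_t$ depends on the teammates' input and seed only through $\xi_t$. Its correlation with $\xi_t$ is $\sqrt{\lambda_t}$, and the two sides are independent in this epoch if $\lambda_t=0$. Gebelein's inequality in each coordinate, followed by Cauchy–Schwarz, gives

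$$\big|\mathbb E_{\nu_\pi}[\langle d_t\mathbf u,d_t\mathbf v\rangle_\pi\mid\mathcal F_{t-1}]\big|\le\sqrt{\lambda_t\alpha_t\beta_t}\le\alpha_t+\lambda_t\beta_t.$$

Put $A_{i,t}=u_{i,t}^2+\alpha_{i,t}$ and $A'_t=v_t^2+\beta_t$. Since $\lambda_t\le1/2$, (10) becomes

$$D_\pi\le\sum_{a,t}\mathbb E_{\nu_\pi}\Big[A_{\pi(a),t}\,\mathbf 1\{a_t=a\}+\lambda_{\pi(a),t}\,A'_t\,\mathbf 1\{a_t=a\}\Big]. \tag{12}$$

**Step 4: Averaging over the labels.** Each of the $2nT$ products in (12) has the form $\phi\psi$, where $\phi\ge0$ depends on $\Pi$ and the teammates' side, and $\psi\ge0$ depends on $\Pi$ and the newcomer's side. We replace $\nu_\pi$ by $\nu_0$ in these expectations.

Let $p=1+\sqrt\rho$, and put $\phi_t=\mathbb E[\phi^p\mid\mathcal F_t]^{1/p}$ and $\psi_t=\mathbb E[\psi^p\mid\mathcal F_t]^{1/p}$. Given $\mathcal F_{t-1}$, replace $\phi_t$ by its conditional expectation given $\xi_t$, which does not increase its $L^p$ norm. Nelson's inequality and (4) then give

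$$\mathbb E_{\nu_\pi}[\phi_t\psi_t\mid\mathcal F_{t-1}]\le\phi_{t-1}\psi_{t-1}.$$

Iterating, and applying Jensen's inequality over $\Pi$, we get

$$\mathbb E_{\nu_\pi}[\phi\psi]\le\mathbb E[\phi_0\psi_0]\le\|\phi\psi\|_{L^p(\nu_0)}.$$

Each of $X_t,x_t,Y_t,y_t$ is standard Gaussian given the sets $S_{i,t}$. Hence $u_{i,t}$ and $v_t$ have fourth moments $O(1)$. By Minkowski's and Jensen's inequalities, $A_{i,t}$ and $A'_t$ have $L^2$ norms $O(nT)$. So every product in (12) has $L^2(\nu_0)$ norm at most $K=C_0nT$, for a large constant $C_0$.

Interpolate between $L^1$ and $L^2$, with $\theta=2(1-1/p)\le2\sqrt\rho$:

$$\|\phi\psi\|_p\le\big(\mathbb E_{\nu_0}[\phi\psi]+K^{-1}\big)^{1-\theta}K^\theta\le K^{2\theta}\big(\mathbb E_{\nu_0}[\phi\psi]+K^{-1}\big).$$

The hypothesis $\rho\le c/L^2$ makes $K^{2\theta}\le e$. The error terms sum to at most $2enT/K\le1/100$.

The law $\nu_0$ does not depend on $\pi$, and $\pi(a)$ is uniform for each $a$. Averaging (12) over $\pi$ and using (4), we find

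$$\mathbb E_\pi D_\pi\le\frac en\,\mathbb E_{\nu_0}\Big[\sum_{i,t}A_{i,t}+m\rho^2\sum_tA'_t\Big]+\frac1{100}.$$

By (6), (9) and (11), the expectation on the right is at most $120\rho^2H+10\Delta^2T+4m\rho^2H_0$. This proves Theorem 3. $\square$
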